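# ORDER-FREE ERROR BOUNDS AND EXACTNESS RADII FOR RANK-1 TENSOR APPROXIMATION BY UNFOLDINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Feng, Huang, and Suykens used $\lceil\log_2 d\rceil$ matrix unfoldings to build a sequential projection and two convex relaxations for the best rank-1 approximation of a real tensor of order $d\ge3$. This paper studies how the guarantees for these methods depend on $d$. With ties resolved blockwise, the error of the sequential projection is shown to be at most $\sqrt{2+\sqrt2}<1.85$ times the optimal error. This proves and strengthens the factor $\lceil\log_2 d\rceil$ that they observed numerically. For $d\ge4$ the constant cannot be lowered below $3/2$. Over all mode sizes, the best constant is $\sqrt2$ for $d=3$, and also for the sequentially truncated higher order SVD at rank 1 and any $d\ge3$. In contrast, the best constant for the ordinary truncated higher order SVD at rank 1 is $(0.5648\ldots+o(1))d^{1/4}$ as $d\to\infty$. For mode sizes at least 2, the residual-to-signal ratio below which a relaxation is always exact is then determined. It equals $\lceil\log_2 d\rceil^{-1}$ for the regularized relaxation with a suitable parameter, and $\lceil\log_2 d\rceil^{-1/2}$ for the constrained one. Using all balanced unfoldings gives thresholds that tend to $1/2$ and $1/\sqrt2$, and no family of unfoldings does better.

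**Key words.** higher order tensor, rank-1 approximation, unfolding, quasi-optimality, higher order SVD, nuclear norm relaxation

**AMS subject classifications.** 15A69, 15A18, 90C26, 41A50

## 1. Introduction.

Many methods for higher order tensors rearrange the entries into matrices and then apply the singular value decomposition (SVD). A basic test for such methods is the best rank-1 approximation problem

$$\operatorname{dist}(\mathcal A):=\min_{x_1,\dots,x_d}\|\mathcal A-x_1\circ\cdots\circ x_d\|_F,\qquad \mathcal A\in\mathbb R^{N_1\times\cdots\times N_d}.\tag{1.1}$$

The problem is NP-hard for $d\ge3$ [7]. It is therefore natural to ask how much larger than $\operatorname{dist}(\mathcal A)$ the error of a matrix-based method can be, and on which tensors a convex relaxation solves (1.1) exactly.

The standard answers to the first question grow with the order. The truncated higher order SVD (HOSVD) [2] and its sequential version [12] are within a factor $\sqrt d$ of optimal. The factor is $\sqrt{d-1}$ for the tensor-train SVD [10] and $\sqrt{2d-3}$ for the hierarchical SVD [4]. Fahrbach and Ghadiri [3] showed that $\sqrt d$ is tight for both versions of the HOSVD when the target multilinear rank is unrestricted.

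Following work of Jiang, Ma, and Zhang [8] on symmetric tensors, Yang, Feng, Huang, and Suykens [14] showed that $f:=\lceil\log_2d\rceil$ suitable unfoldings decide whether a tensor has rank 1, and that fewer do not. They derived two nuclear norm relaxations of (1.1) and the *sequential projection*

$$\mathcal A_0=\tau_{[f]}\cdots\tau_{[1]}(\mathcal A),$$

where $\tau_{[k]}$ replaces the $k$th unfolding by a best rank-1 matrix approximation. This map is both their initialization and the inner step of their nonconvex method. Their error bound [14, Proposition 4.10] has a factor that diverges as the first unfolding approaches rank 1. In [14, Remark 4.4] they report numerical evidence for

$$\|\mathcal A-\mathcal A_0\|_F\le f\,\|\mathcal A-\tau_{[1]}(\mathcal A)\|_F\le f\operatorname{dist}(\mathcal A)\tag{1.2}$$

and leave it open.

The first inequality in (1.2) fails whenever the first unfolding has rank 1 and the tensor does not. The substantial question is the comparison between the two ends. It is proved here that this comparison holds with no dependence on the order:

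$$\|\mathcal A-\mathcal A_0\|_F\le\min\Big\{\sqrt{2+\sqrt2},\ 1+3\frac{\operatorname{dist}(\mathcal A)}{\|\mathcal A\|_F}\Big\}\operatorname{dist}(\mathcal A).$$

Ties among singular vectors are resolved blockwise, as described in section 2. An example shows that the constant is at least $3/2$ for $d\ge4$, and for $d=4$ it is at most $1.53$. The upper bound holds for every dimension tree. For the sequential HOSVD and the tensor-train SVD at rank 1, the analysis replaces the known factors by the sharp constant $\sqrt2$. For the ordinary HOSVD at rank 1, the sharp factor is asymptotic to a constant times $d^{1/4}$.

The main tool is an inequality for doubled angles. Suppose that a matrix is at an angle $\theta<\pi/4$ from a rank-1 matrix, and that its leading singular vectors are at angles $\alpha,\beta$ from the two factors. Then $\cos2\theta\le\cos2\alpha\cos2\beta$. This inequality can be iterated down a tree with no loss depending on the depth.

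For the relaxations, a logarithmic loss does occur. When all $N_i\ge2$, the two relaxations of [14] are exact whenever the residual-to-signal ratio is below $1/f$ and $1/\sqrt f$, respectively, and both thresholds are sharp. For a general family of unfoldings, the first threshold equals the relative minimum distance of an associated binary code. The optimal thresholds over all families are found as well, and $O(\log d)$ unfoldings come within any fixed tolerance of them. The expansion around a best rank-1 approximation and the averaging over bipartitions used here are close to ideas in the product test of Harrow and Montanaro [6]. The counting arguments are those behind the Singleton, Plotkin, and Gilbert–Varshamov bounds [9].

Section 2 fixes notation. Section 3 treats the sequential projection and the HOSVD, section 4 treats the relaxations, and section 5 concludes. One technical proof is deferred to Appendix A.

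## 2. Notations and multilinear algebra.

All tensors are real, $d\ge3$, and $[d]=\{1,\dots,d\}$. Outer products are denoted by $\circ$, and $e_1,e_2,\dots$ are standard basis vectors. The spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_*$. A *unit* tensor has Frobenius norm 1.

*The angle to rank 1.* Let $\|\mathcal A\|_\sigma$ be the maximum of $\langle\mathcal A,\mathcal W\rangle$ over unit rank-1 tensors $\mathcal W$. For $\mathcal A\ne0$, define $\theta(\mathcal A)\in[0,\pi/2)$ by

$$\|\mathcal A\|_\sigma=\|\mathcal A\|_F\cos\theta(\mathcal A),\qquad \operatorname{dist}(\mathcal A)=\|\mathcal A\|_F\sin\theta(\mathcal A).$$

The *residual-to-signal ratio* is $\tan\theta(\mathcal A)$.

*Normal form.* Let $\mathcal W=w_1\circ\cdots\circ w_d$ attain $\|\mathcal A\|_\sigma$, and choose orthonormal bases in which every $w_j=e_1$. The *support* of an index $(i_1,\dots,i_d)$ is $\{j:i_j\ne1\}$. Let $\Pi$ be the projection onto the entries whose support has at least two elements. By optimality, contracting $\mathcal A$ with all $w_j$, $j\neq i$, gives a multiple of $w_i$. Hence

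$$\mathcal A=\|\mathcal A\|_\sigma\mathcal W+\mathcal E,\qquad \Pi\mathcal E=\mathcal E,\qquad\|\mathcal E\|_F=\operatorname{dist}(\mathcal A).\tag{2.1}$$

If $\mathcal Z=z_1\circ\cdots\circ z_d$ has unit factors and $c=\langle\mathcal Z,\mathcal W\rangle$, then

$$\|\Pi\mathcal Z\|_F\le1-c^2.\tag{2.2}$$

Indeed, put $p_i=1-\langle z_i,w_i\rangle^2$. The entries with support of size one have squared norm $\sum_ip_i\prod_{j\ne i}(1-p_j)\ge c^2\sum_ip_i\ge c^2(1-c^2)$. The entry with empty support has square $c^2$. At most $(1-c^2)^2$ remains.

*Unfoldings and separating families.* For $\emptyset\neq S\subsetneq[d]$, the unfolding $X_{[S]}$ of $\mathcal X$ has its rows indexed by the modes in $S$ and its columns by the other modes. The set $S$ *separates* two modes if it contains exactly one of them. A family $F=(S_1,\dots,S_m)$ is *separating* [11] if every pair of modes is separated by some member. This requires $m\ge f$. The family of [14] is separating, has $m=f$, and has $|S_1|=\lfloor d/2\rfloor$.

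*Tree projections.* A *dimension tree* is a binary tree with root $[d]$ and singleton leaves, in which each internal node $B$ is the disjoint union of its children $B',B''$; see [5]. Given a unit tensor $\mathcal A$, put $\mathcal U_{[d]}=\mathcal A$. At each internal node, choose a leading singular triple of the $B'\times B''$ unfolding of $\mathcal U_B$. This gives

$$\mathcal U_B=\cos\varphi_B\ \mathcal U_{B'}\circ\mathcal U_{B''}+\mathcal R_B,\qquad \mathcal R_B\in\mathcal U_{B'}^\perp\otimes\mathcal U_{B''}^\perp,\qquad\|\mathcal R_B\|_F=\sin\varphi_B,\tag{2.3}$$

with unit tensors $\mathcal U_{B'},\mathcal U_{B''}$. The *tree projection* of $\mathcal A$ is

$$\mathcal A_0=\lambda\mathcal Z,\qquad\lambda=\prod_B\cos\varphi_B,\qquad\mathcal Z=\mathcal U_{\{1\}}\circ\cdots\circ\mathcal U_{\{d\}}.$$

It is extended to all tensors by scaling. Write $q=\langle\mathcal A,\mathcal Z\rangle$ and $\mu=\sqrt{1-\lambda^2}$, so that

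$$\|\mathcal A-\mathcal A_0\|_F^2=1+\lambda^2-2\lambda q.\tag{2.4}$$

In general $q\ne\lambda$.

The sequential projection along any separating family is a tree projection. After $k$ steps the tensor is a product over the blocks of the partition generated by $S_1,\dots,S_k$. Its next unfolding is a Kronecker product of unfoldings of these factors, so the product of their leading singular triples is a leading triple. In the event of ties, a triple of this product form is always chosen, as in the proof of [14, Proposition 4.8]. This is what *blockwise* means.

The *error constant* of a method is the supremum of its error divided by $\operatorname{dist}(\mathcal A)$. The supremum runs over all mode sizes, all $\mathcal A$ with $\operatorname{dist}(\mathcal A)>0$, and all permitted choices of singular vectors.

## 3. The error of the sequential projection.

The angle inequality is established first. It yields the order-free bound, whose sharpness is then examined and compared with the behavior of the HOSVD.

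### 3.1. The doubled angle property.

**Lemma 3.1** (one truncation). *Let $M$ be a matrix with $\|M\|_F=1$ and leading singular triple $(\cos\varphi,u,v)$, where $0\le\varphi<\pi/2$. Let $x,y$ be unit vectors with $|x^TMy|=\cos\theta$, where $0\le\theta<\pi/4$. Define $\alpha,\beta\in[0,\pi/2]$ by $\cos\alpha=|\langle u,x\rangle|$ and $\cos\beta=|\langle v,y\rangle|$. Then*

1. *$\varphi,\alpha,\beta<\pi/4$, and $x^TMy$ has the sign of $\langle u,x\rangle\langle v,y\rangle$;*
2. *$\cos\theta\le\cos\varphi\cos\alpha\cos\beta+\sin\varphi\sin\alpha\sin\beta$;*
3. *$\cos2\theta$ is at most the product of any two of $\cos2\varphi$, $\cos2\alpha$, $\cos2\beta$.*

*Proof.* The remainder $M-\cos\varphi\,uv^T$ lies in $u^\perp\otimes v^\perp$ and has Frobenius norm $\sin\varphi$. Thus

$$|x^TMy-\cos\varphi\,\langle u,x\rangle\langle v,y\rangle|\le\sin\varphi\sin\alpha\sin\beta,$$

which gives item 2. Since $\cos\varphi\ge\cos\theta$, we have $\varphi<\pi/4$. The right-hand side above is therefore smaller than $|x^TMy|$, which gives the claim on signs.

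Item 2 and the Cauchy–Schwarz inequality imply

$$\cos^2\theta\le\cos^2\alpha\cos^2\beta+\sin^2\alpha\sin^2\beta=\tfrac12(1+\cos2\alpha\cos2\beta).$$

Item 2 is symmetric in the three angles, so item 3 follows. Finally, $\cos2\theta$ and $\cos2\varphi$ are positive, so item 3 forces $\cos2\alpha>0$ and $\cos2\beta>0$. ∎

The next proposition applies the lemma throughout the tree.

**Proposition 3.2** (all truncations). *Let $\mathcal A$ be a unit tensor, and let $\mathcal W$ be any unit rank-1 tensor with $\langle\mathcal A,\mathcal W\rangle=\cos\theta$, where $0\le\theta<\pi/4$. Put $r=\sqrt{\cos2\theta}$. Every tree projection satisfies*

$$\langle\mathcal Z,\mathcal W\rangle\ge\sqrt r,\qquad\lambda\ge2r-1,\qquad\mu\le\sqrt{1-r}+\frac{1-r}{\sqrt2\cos\theta}.\tag{3.1}$$

*Proof.* Let $\mathcal W_B$ be the product of the unit factors of $\mathcal W$ over $B$, and define $\theta_B\in[0,\pi/2]$ by $\cos\theta_B=|\langle\mathcal U_B,\mathcal W_B\rangle|$. Applying Lemma 3.1 from the root downward gives $\theta_B<\pi/4$ at every node, and

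$$\cos2\theta_B\le\cos2\theta_{B'}\cos2\theta_{B''}\tag{3.2}$$

at every internal node. The claim on signs gives $\langle\mathcal Z,\mathcal W\rangle>0$. Since $\cos^4t\ge\cos2t$,

$$\langle\mathcal Z,\mathcal W\rangle^4\ge\prod_i\cos2\theta_{\{i\}}\ge\cos2\theta.$$

This proves the first bound.

For internal nodes put $a_B=\tan\varphi_B$ and $b_B=\tan\theta_{B'}\tan\theta_{B''}$. Iterating item 2 of Lemma 3.1 gives

$$\cos\theta\le\lambda\prod_B(1+a_Bb_B),\qquad\text{while}\qquad\prod_B(1+a_B^2)=\lambda^{-2}.$$

Set $L_B=-\frac12\ln\cos2\theta_B$. Then $\tanh L_B=\tan^2\theta_B$, and (3.2) says $L_B\ge L_{B'}+L_{B''}$. Hence

$$1+b_B^2=\frac{\cosh(L_{B'}+L_{B''})}{\cosh L_{B'}\cosh L_{B''}}\le\frac{\cosh L_B}{\cosh L_{B'}\cosh L_{B''}}.$$

The product telescopes, and

$$\prod_B(1+b_B^2)\le\cosh L_{[d]}=\frac{1+r^2}{2r}=\frac{\cos^2\theta}{r}.$$

Expand $\prod_B(1+a_Bb_B)$ over subsets of the internal nodes, and apply Cauchy–Schwarz to the terms from nonempty subsets. The result is

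$$\cos\theta\le\lambda+\mu\sqrt{\cos^2\theta/r-1}.\tag{3.3}$$

Define $\chi,\gamma,\omega\in[0,\pi/2)$ by $\cos\chi=\lambda$, $\cos\gamma=\sqrt r$, and $\cos\omega=\sqrt r/\cos\theta$. Multiplying (3.3) by $\cos\omega$ gives $\cos\gamma\le\cos(\chi-\omega)$. Therefore $\chi\le\gamma+\omega\le2\gamma$, and $\lambda\ge\cos2\gamma=2r-1$.

It also follows that $\sin\chi\le\sin\gamma+\sin\omega$; when $\gamma+\omega>\pi/2$, the right-hand side is at least 1. Since $\cos^2\theta-r=(1-r)^2/2$, this is the third bound. ∎

Tensors far from rank 1 need a separate estimate, because $\mathcal A_0$ is not an orthogonal projection of $\mathcal A$ and the error may exceed $\|\mathcal A\|_F$.

**Lemma 3.3.** *Every tree projection of a unit tensor satisfies*

$$q\ge-1/\sqrt2\qquad\text{and}\qquad\|\mathcal A-\mathcal A_0\|_F^2\le\mu^2+\mu^3.$$

*Proof.* If $q<-1/\sqrt2$, then Proposition 3.2 applies to $\mathcal W=-\mathcal Z$ and gives $\langle\mathcal Z,-\mathcal Z\rangle>0$, a contradiction. The second inequality is proved in Appendix A. ∎

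### 3.2. An error bound independent of the order.

**Theorem 3.4** (order-free quasi-optimality). *Let $\mathcal A\ne0$ and $\varepsilon=\operatorname{dist}(\mathcal A)/\|\mathcal A\|_F$. Every tree projection of $\mathcal A$ satisfies*

$$\|\mathcal A-\mathcal A_0\|_F\le\min\Big\{\sqrt{2+\sqrt2},\ 1+3\varepsilon\Big\}\operatorname{dist}(\mathcal A).$$

*Proof.* Normalize $\|\mathcal A\|_F=1$. A rank-1 tensor is reproduced exactly, so assume $\varepsilon>0$. Put

$$\theta=\theta(\mathcal A),\qquad r=\sqrt{\max\{\cos2\theta,0\}},\qquad g=1-r,\qquad K=1+1/\sqrt2.$$

Then $0<g\le1$ and $g(2-g)=\min\{2\varepsilon^2,1\}$. We first show that

$$\lambda\ge1-2g,\qquad q\ge1-Kg.\tag{3.4}$$

If $\theta\ge\pi/4$, then $g=1$, and (3.4) follows from $\lambda>0$ and Lemma 3.3. Otherwise, apply Proposition 3.2 to the tensor $\mathcal W$ in (2.1). It gives the bound on $\lambda$, together with $c:=\langle\mathcal Z,\mathcal W\rangle\ge\sqrt r$. Using (2.1), (2.2), and $\cos\theta\ge\sqrt r$, we get

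$$q\ge c\cos\theta-\varepsilon(1-c^2)\ge r-g/\sqrt2=1-Kg.$$

Write $1-\lambda=sg$ with $0\le s\le2$, and put $D=\|\mathcal A-\mathcal A_0\|_F^2$. By (2.4) and (3.4),

$$D=(1-\lambda)^2+2\lambda(1-q)\le Kg(2-g)+g^2(s^2-2Ks+K).$$

The last quadratic is convex and is negative at $s=0.61$ and at $s=2$. Thus $D\le Kg(2-g)$ when $s\ge0.61$.

When $s\le0.61$, Lemma 3.3 and the inequality $2-sg\le(2-s)(2-g)$ give

$$D\le2\mu^2=2sg(2-sg)\le2s(2-s)\,g(2-g)\le1.7\,g(2-g)\le Kg(2-g).$$

In both cases $D\le2K\varepsilon^2=(2+\sqrt2)\varepsilon^2$.

The bound $1+3\varepsilon$ now needs proof only for $\varepsilon\le1/3$. In this range $g=2\varepsilon^2/(1+r)\le1.07\varepsilon^2$ and $\sqrt2\cos\theta\ge4/3$. From $g=\varepsilon^2+g^2/2$ we get $\sqrt g\le\varepsilon+0.3\varepsilon^3$. Hence (3.1) gives $\mu\le\varepsilon+\varepsilon^2$. By Lemma 3.3, $\sqrt D\le\mu+\mu^2/2\le\varepsilon+2\varepsilon^2$. ∎

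Since $f\ge2$, the theorem proves the comparison between the two ends of (1.2) for every $d\ge3$.

### 3.3. How small the constant can be.

Call a dimension tree *linear* if every internal node has a child that is a leaf. The corresponding projection removes one mode at a time. It coincides with the sequentially truncated HOSVD and with the tensor-train SVD when all target ranks are 1. Every tree on three modes is linear, whereas the tree of [14] is not linear for $d\ge4$.

**Theorem 3.5** (the constant $\sqrt2$ for linear trees). *For every $d\ge3$, the error constant of a linear tree is $\sqrt2$.*

*Proof.* Let $\mathcal A$ be a unit tensor, and label the children so that $B'$ is always a leaf. Then $\mathcal R_B$ in (2.3) is orthogonal to the product of the factors of $\mathcal Z$ over $B$. Thus $q=\lambda$, and the squared error is $1-\lambda^2$. If $\theta=\theta(\mathcal A)\ge\pi/4$, this is at most $2\sin^2\theta$.

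If $\theta<\pi/4$, use the angles $\theta_B$ from the proof of Proposition 3.2. Lemma 3.1 gives $\cos2\theta_B\le\cos2\varphi_B\cos2\theta_{B''}$, so

$$\cos2\theta\le\prod_B\cos2\varphi_B\le\lambda^4\le\lambda^2.$$

Again $1-\lambda^2\le2\sin^2\theta$.

For the lower bound, let mode 1 be removed first, and take

$$\mathcal A=\frac{\cos\eta}{\sqrt n}\sum_{j=1}^ne_1\circ e_j\circ e_j+\sin\eta\ e_2\circ e_{n+1}\circ e_{n+1},\qquad0<\eta<\pi/4,$$

with a factor $e_1$ in every other mode. The first truncation discards the last term, and $\lambda^2=\cos^2\eta/n$. Keeping only the last term shows that $\operatorname{dist}(\mathcal A)\le\cos\eta$. Now let $n\to\infty$ and $\eta\to\pi/4$. ∎

**Theorem 3.6** (the lower bound $3/2$). *The error constant of every tree that is not linear is at least $3/2$, even on tensors with all mode sizes equal to 2. For $d=4$ it is at most $\sqrt{7/3}<1.53$.*

*Proof.* Choose a node whose children both contain at least two modes, and select two modes from each child. Put

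$$P=e_1\circ e_1,\qquad Q=e_2\circ e_2,\qquad U=P\cos\eta+Q\sin\eta,\qquad V=Q\cos\eta-P\sin\eta,$$

where $0<\eta<\pi/4$. On the two selected pairs take

$$\mathcal A=\cos\eta\ U\circ U-\sin\eta\ V\circ V,$$

with a factor $e_1$ in every other mode. All leading singular values encountered are simple, and $\mathcal A_0=\cos^3\eta\ P\circ P$. As $\eta\to\pi/4$, the tensor $\mathcal A$ tends to $(P\circ Q+Q\circ P)/\sqrt2$. The squared error tends to $9/8$, and $\limsup\operatorname{dist}(\mathcal A)^2\le1/2$. This proves the lower bound.

Now let $d=4$, and let $\mathcal A$ be any unit tensor. Both children of the root carry matrices. Denote their leading singular values by $\lambda_1,\lambda_2$, and put

$$\mu_i=\sqrt{1-\lambda_i^2},\qquad\Lambda=\lambda_1\lambda_2,\qquad C=\cos\varphi_{[4]}.$$

Let $kC$ be the second singular value at the root, so that $0\le k\le1$ and $C^2(1+k^2)\le1$. By (2.3), $q\ge C\Lambda-kC\mu_1\mu_2$. The squared error therefore satisfies

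$$D\le1-C^2\Lambda^2+2kC^2\Lambda\mu_1\mu_2.\tag{3.5}$$

Use $\mu_1\mu_2\le1-\Lambda$ and maximize over $\Lambda$ to obtain

$$D\le1+\frac{k^2}{(1+k^2)(1+2k)}\le\frac76.$$

This settles the case $\theta(\mathcal A)\ge\pi/4$.

Otherwise, order the numbers $1-C^2,\mu_1^2,\mu_2^2$ as $a\ge b\ge c$. Apply Lemma 3.1 at the root to an optimal rank-1 tensor. Since $\cos\alpha\le\lambda_1$ and $\cos\beta\le\lambda_2$, it gives $a<1/2$ and $\cos2\theta\le(1-2a)(1-2b)$. Equivalently, $\sin^2\theta\ge a+b-2ab$. From (3.5),

$$D\le1-(1-a)(1-b)(1-c)+2\sqrt{abc(1-a)(1-b)(1-c)}\le1-(1-a)(1-b)^2+b(1-b).$$

The last expression is at most $\frac94(a+b-2ab)$. To see this, note that both sides are affine in $a\in[b,1/2]$. At the endpoints the inequality reads $b(2-b)^2\le\frac92b(1-b)$ and $\frac12+2b-\frac32b^2\le\frac98$, and both hold for $0\le b\le1/2$. Thus $D\le\frac94\sin^2\theta$ in this case. ∎

### 3.4. The truncated HOSVD has no order-free bound.

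The rank-1 truncated HOSVD takes a leading left singular vector $z_i$ of each unfolding $A_{[\{i\}]}$ of the original tensor. It returns $\langle\mathcal A,\mathcal Z\rangle\mathcal Z$, where $\mathcal Z=z_1\circ\cdots\circ z_d$.

**Theorem 3.7** (the factor $d^{1/4}$). *As $d\to\infty$, the error constant of the rank-1 truncated HOSVD is $(\kappa+o(1))d^{1/4}$, where*

$$\kappa^2=\max_{s>0}\frac{1-e^{-s^2/4}}{s},\qquad\kappa=0.5648\ldots.$$

*The lower bound holds for symmetric rank-2 tensors with all mode sizes equal to 2.*

*Proof.* Let $\mathcal A$ be a unit tensor in the form (2.1), and put $\theta=\theta(\mathcal A)$ and $\varepsilon=\sin\theta$. The error is at most 1. If $\varepsilon^2>4/\sqrt d$, the error ratio is therefore below $d^{1/4}/2<\kappa d^{1/4}$.

Assume that $\varepsilon^2\le4/\sqrt d$ and that $d$ is large. Let $\alpha_i$ be the acute angle between $z_i$ and $w_i$. Lemma 3.1 gives $\alpha_i<\pi/4$. By (2.1), the first column of $E_{[\{i\}]}$ vanishes, so

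$$A_{[\{i\}]}A_{[\{i\}]}^T=\cos^2\theta\ w_iw_i^T+G_i,\qquad G_i\succeq0,\qquad\operatorname{tr}G_i=\varepsilon^2.$$

We argue as in the $\sin2\Theta$ theorem of Davis and Kahan [1]. If $\alpha_i>0$, choose a unit vector $y\perp z_i$ in the span of $z_i,w_i$. Since $z_i$ is an eigenvector of the matrix above,

$$\cos^2\theta\sin\alpha_i\cos\alpha_i=|y^TG_iz_i|\le\tfrac12(y^TG_iy+z_i^TG_iz_i)\le\varepsilon^2/2.$$

Hence $\alpha_i\le(1+o(1))\varepsilon^2/2$, uniformly in $\mathcal A$ and $i$. It follows that

$$1-\langle\mathcal Z,\mathcal W\rangle^2\le1-\exp\big(-(1+o(1))d\varepsilon^4/4\big)\le(\kappa^2+o(1))\sqrt d\,\varepsilon^2.$$

By (2.1), the distance from $\mathcal A$ to the line through $\mathcal Z$ is at most $\varepsilon+(1-\langle\mathcal Z,\mathcal W\rangle^2)^{1/2}$. This gives the upper bound.

For the lower bound, fix $s>0$ and take

$$\mathcal A=e_1^{\circ d}+\varepsilon\Big(\frac{e_1+e_2}{\sqrt2}\Big)^{\circ d},\qquad\varepsilon^2=s/\sqrt d.$$

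Then $\|\mathcal A\|_F\to1$ and $\operatorname{dist}(\mathcal A)\le\varepsilon$. Each one-mode Gram matrix is

$$\begin{pmatrix}1+\varepsilon^2/2&\varepsilon^2/2\\ \varepsilon^2/2&\varepsilon^2/2\end{pmatrix}+O(2^{-d/2}).$$

Its leading eigenvector is at an angle $(1+o(1))\varepsilon^2/2$ from $e_1$. Thus $\langle\mathcal A,\mathcal Z\rangle^2\to e^{-s^2/4}$, and the squared error ratio is at least $(1-e^{-s^2/4}+o(1))\sqrt d/s$. Optimizing $s$ completes the proof. ∎

## 4. Exactness radii of the convex relaxations.

In this section all $N_i\ge2$, and $F=(S_1,\dots,S_m)$ is a separating family. Written as maximization problems, the regularized and constrained relaxations of [14, (4.5) and (4.6)] are

$$\max\ \langle\mathcal A,\mathcal X\rangle-\frac\rho m\sum_{k=1}^m\|X_{[S_k]}\|_*\quad\text{s.t. }\|\mathcal X\|_F\le1,\tag{4.1}$$

$$\max\ \langle\mathcal A,\mathcal X\rangle\quad\text{s.t. }\|X_{[S_k]}\|_*\le1,\quad k=1,\dots,m.\tag{4.2}$$

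Call a relaxation *exact* at $\mathcal A$ if it has a unit rank-1 optimizer. For (4.1), the parameter $\rho>0$ may be chosen depending on $\mathcal A$. Such an optimizer attains $\|\mathcal A\|_\sigma$.

The *exactness radius* is the supremum of the numbers $t$ such that the relaxation is exact whenever $\tan\theta(\mathcal A)<t$. Denote the two radii by $R_{\rm reg}(F)$ and $R_{\rm con}(F)$. Put

$$\delta(F)=\min_{i\ne j}\frac{\#\{k:S_k\text{ separates }i,j\}}{m},\qquad\pi_d=\frac{\lfloor d^2/4\rfloor}{\binom d2}.$$

Thus $\delta(F)$ is the relative minimum distance of the code formed by the membership vectors of the modes. Averaging over pairs gives $\delta(F)\le\pi_d\le2/3$. Moreover, $\pi_d\to1/2$.

**Theorem 4.1** (exactness radii). *For every separating family $F$ of $m$ sets,*

$$R_{\rm reg}(F)=\delta(F),\qquad\sqrt{\delta(F)}\le R_{\rm con}(F)\le\min\Big\{\sqrt{\pi_d},\ \Big\lfloor\frac m{m-f+1}\Big\rfloor^{-1/2}\Big\}.$$

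The proof uses the following family of examples.

**Lemma 4.2.** *Let $H=(h_{ij})$ be a symmetric $d\times d$ matrix with zero diagonal, with $\sum_{i<j}h_{ij}^2=1$, and with largest eigenvalue at most 1. Let $h_k$ be the nuclear norm of its $S_k\times S_k^c$ submatrix. For $0<t\le1$ there is a tensor $\mathcal A$ with $\tan\theta(\mathcal A)=t$ such that*

1. *(4.1) is not exact if $t>\frac1m\sum_kh_k$;*
2. *(4.2) is not exact if $t>\max_kh_k$.*

*Proof.* Let $\mathcal W=e_1^{\circ d}$, and let $\mathcal W_{ij}$ be obtained from it by putting $e_2$ in modes $i,j$. Set

$$\mathcal H=\sum_{i<j}h_{ij}\mathcal W_{ij},\qquad\mathcal A=\mathcal W+t\mathcal H.$$

The inner product of $\mathcal A$ with $(e_1+a_1e_2)\circ\cdots\circ(e_1+a_de_2)$ is $1+tu$, where $u=\sum_{i<j}h_{ij}a_ia_j$. The eigenvalue bound and Cauchy–Schwarz give

$$(1+tu)^2\le1+\sum_ia_i^2+\sum_{i<j}a_i^2a_j^2\le\prod_i(1+a_i^2).$$

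Coordinates beyond the second do not contribute to the inner product. By continuity, $\|\mathcal A\|_\sigma=1$, and so $\tan\theta(\mathcal A)=t$.

For small $s>0$ let $\mathcal X=\mathcal W+s\mathcal H$. Then $\langle\mathcal A,\mathcal X\rangle=1+st$ and $\|\mathcal X\|_F=1+O(s^2)$. For suitable vectors $x,y$,

$$X_{[S_k]}=\begin{pmatrix}1&sy^T\\sx&sM\end{pmatrix}=\begin{pmatrix}1\\sx\end{pmatrix}\begin{pmatrix}1&sy^T\end{pmatrix}+\begin{pmatrix}0&0\\0&sM-s^2xy^T\end{pmatrix},$$

where $M$ is the $S_k\times S_k^c$ submatrix of $H$ padded with zeros. Hence $\|X_{[S_k]}\|_*\le1+sh_k+O(s^2)$.

If $t>\max_kh_k$, rescaling $\mathcal X$ gives a feasible point of (4.2) with value greater than 1. This proves item 2.

In (4.1), unit rank-1 tensors have value at most $1-\rho$. If $\rho>1$, the zero tensor is better. If $\rho\le1$, the tensor $\mathcal X/\|\mathcal X\|_F$ has value at least

$$1-\rho+s\Big(t-\frac\rho m\sum_kh_k\Big)-O(s^2).$$

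This proves item 1. ∎

*Proof of Theorem 4.1.* We begin with the lower bounds on the radii. Scale (2.1) so that $\mathcal A=\mathcal W+\mathcal E$ with $\|\mathcal E\|_F=t=\tan\theta(\mathcal A)$, and write $\delta=\delta(F)$. Let $\Pi_k$ project onto the entries whose support meets both $S_k$ and $S_k^c$. Each support of size at least two does so for at least $\delta m$ values of $k$. Therefore

$$\frac1m\sum_k\|\Pi_k\mathcal X\|_F^2\ge\delta\|\Pi\mathcal X\|_F^2,\qquad\frac1m\sum_k\|\Pi_k\mathcal X\|_F\ge\Big\|\frac1m\sum_k\Pi_k\mathcal X\Big\|_F\ge\delta\|\Pi\mathcal X\|_F.\tag{4.3}$$

Put $a=\langle\mathcal X,\mathcal W\rangle$. The projection $\Pi_k$ deletes the first row and column of $X_{[S_k]}$. Passing to diagonal blocks does not increase the nuclear norm, so

$$\|X_{[S_k]}\|_*\ge|a|+\|\Pi_k\mathcal X\|_F.\tag{4.4}$$

If $\mathcal X$ is feasible for (4.2), then (4.3) and (4.4) give

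$$\langle\mathcal A,\mathcal X\rangle\le a+t\|\Pi\mathcal X\|_F\le a+\frac t{\sqrt\delta}(1-|a|).$$

For $t<\sqrt\delta$ this is at most 1, with equality only if $a=1$. Since $\|\mathcal X\|_F\le1$, the unique optimizer is $\mathcal W$.

If $t<\delta$, choose $t/\delta<\rho<1$. The objective in (4.1) is at most

$$a-\rho|a|+(t-\rho\delta)\|\Pi\mathcal X\|_F\le1-\rho,$$

and again $\mathcal W$ is the unique optimizer.

The upper bounds follow from three choices of $H$ in Lemma 4.2.

First, put $h_{ij}=h_{ji}=1$ on a pair attaining $\delta(F)$, and zero elsewhere. The average of the $h_k$ is $\delta(F)$, so $R_{\rm reg}(F)\le\delta(F)$.

Second, let all off-diagonal entries equal $-\binom d2^{-1/2}$. The largest eigenvalue is $\binom d2^{-1/2}\le1$. Each $S_k\times S_k^c$ submatrix has rank 1, so $h_k^2=|S_k|(d-|S_k|)/\binom d2\le\pi_d$. Thus $R_{\rm con}(F)\le\sqrt{\pi_d}$.

Third, let $J=\lfloor m/(m-f+1)\rfloor$. The case $J=1$ is covered by the previous bound, so assume $J\ge2$. Choose $J$ disjoint groups of $m-f+1$ members of $F$. Since $2^{f-1}<d$, the $f-1$ members outside any one group leave some pair of modes unseparated. Choose such a pair for each group.

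Each chosen pair is separated by some member of its own group, and each $S_k$ separates at most one chosen pair. A cycle crosses every cut an even number of times, so the pairs form a forest with $J$ edges. Give these edges weight $J^{-1/2}$. The graph is bipartite, so the largest eigenvalue of $H$ is the spectral norm of a matrix of Frobenius norm 1. Finally, all $h_k\le J^{-1/2}$, and hence $R_{\rm con}(F)\le J^{-1/2}$. ∎

**Corollary 4.3** (the cost of using few unfoldings).

1. *Every separating family of $f$ sets, including that of [14], has $R_{\rm reg}=1/f$ and $R_{\rm con}=1/\sqrt f$.*
2. *The largest radii over all separating families are $\pi_d$ and $\sqrt{\pi_d}$. Both are attained by the family of all sets of size $\lfloor d/2\rfloor$.*
3. *For $0<\eta<1/2$, some family of $\lceil\eta^{-2}\ln d\rceil$ sets of size $\lfloor d/2\rfloor$, with repetitions allowed, has $R_{\rm reg}\ge\pi_d-\eta$ and $R_{\rm con}\ge\sqrt{\pi_d-\eta}$.*
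4. *If $R_{\rm con}(F)\ge t>0$, then $m>(1+t^2)(f-1)$.*

*Proof.* If $m=f$, removing one set leaves a pair unseparated, so $\delta(F)=1/f$. This gives item 1. The family in item 2 has $\delta(F)=\pi_d$ by symmetry.

For item 3, choose the sets independently and uniformly. By Hoeffding's inequality, a given pair is separated fewer than $(\pi_d-\eta)m$ times with probability at most $e^{-2\eta^2m}\le d^{-2}$. A union bound over pairs gives the required family.

For item 4, Theorem 4.1 gives $m/(m-f+1)<1+t^{-2}$, which rearranges to the claim. ∎

*Remark 4.1.* The experiments in [14] usually favor (4.2) over (4.1), and the choice of $\rho$ is suggested there as the reason. Corollary 4.3 shows that a difference remains under the best choice of $\rho$. The estimates (4.3) and (4.4) are a primal form of the usual certificate argument based on the subdifferential of the nuclear norm [13].

## 5. Conclusions and remarks.

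The factor $\lceil\log_2d\rceil$ suggested in [14] for the sequential projection can be replaced by an absolute constant. At rank 1, this makes its worst-case error ratio asymptotically smaller than that of the truncated HOSVD, which is of order $d^{1/4}$. The exactness radii of the two convex relaxations do shrink with $d$ when the minimum number of unfoldings is used. Multiplying that number by a suitable constant removes this loss.

The exact error constant of a tree that is not linear has not been determined. It lies in $[3/2,\sqrt{2+\sqrt2}\,]$ in general and in $[3/2,\sqrt{7/3}\,]$ for $d=4$. For a general separating family, Theorem 4.1 determines $R_{\rm reg}$ but only bounds $R_{\rm con}$.

## Appendix A. The second inequality in Lemma 3.3.

Define

$$\Phi(x)=x-\frac{(1-x^2)^{3/2}}{2x},\qquad0<x\le1.$$

This function increases continuously from $-\infty$ to 1. By (2.4), the claim is equivalent to $q\ge\Phi(\lambda)$. We use induction on the tree. At a leaf, $q=\lambda=1$.

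At an internal node, let $(\lambda_i,q_i)$, $i=1,2$, be the values for the two subtrees. Put $C=\cos\varphi_B$ and $S=\sin\varphi_B$. Then $\lambda=C\lambda_1\lambda_2$, and (2.3) gives

$$q\ge Cq_1q_2-S\sqrt{(1-q_1^2)(1-q_2^2)}.\tag{A.1}$$

By induction there are $\ell_i\in[\lambda_i,1]$ with $\Phi(\ell_i)=q_i$. Put

$$\mu_i=\sqrt{1-\ell_i^2},\qquad\Lambda=\ell_1\ell_2,\qquad h=\sqrt{1-\Lambda^2}.$$

Since $\Phi$ is increasing, it suffices to prove $q\ge\Phi(C\Lambda)$, that is,

$$2C\Lambda(C\Lambda-q)\le(1-C^2\Lambda^2)^{3/2}.\tag{A.2}$$

If $h=0$, this follows at once from (A.1). Assume $h>0$.

From $\ell_iq_i=\ell_i^2-\mu_i^3/2$ we obtain

$$\ell_i^2(1-q_i^2)\le\ell_i^2\mu_i^2(1+\mu_i),\qquad2(\Lambda^2-\Lambda q_1q_2)\le\ell_2^2\mu_1^3+\ell_1^2\mu_2^3.$$

By (A.1), the left-hand side of (A.2) is therefore at most $C^2(h^3-W)+2CSV$, where

$$W=h^3-\ell_2^2\mu_1^3-\ell_1^2\mu_2^3,\qquad V=\Lambda\mu_1\mu_2\sqrt{(1+\mu_1)(1+\mu_2)}.$$

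By convexity, the right-hand side of (A.2) satisfies

$$(h^2+S^2\Lambda^2)^{3/2}\ge h^3+\tfrac32hS^2\Lambda^2=C^2h^3+S^2h(1+\Lambda^2/2).$$

Thus it is enough to show $2CSV\le C^2W+S^2h(1+\Lambda^2/2)$. By the arithmetic–geometric mean inequality, this follows from

$$V^2\le hW(1+\Lambda^2/2).\tag{A.3}$$

The identities

$$h^2=\ell_2^2\mu_1^2+\ell_1^2\mu_2^2+\mu_1^2\mu_2^2,\qquad h^2-\mu_1^2=\ell_1^2\mu_2^2,\qquad h^2-\mu_2^2=\ell_2^2\mu_1^2$$

give

$$hW=\mu_1^2\mu_2^2\Big[h^2+\Lambda^2\Big(\frac h{h+\mu_1}+\frac h{h+\mu_2}\Big)\Big].$$

Put $\nu=\sqrt{1-\Lambda}$, so that $h=\nu\sqrt{1+\Lambda}$. Since $\mu_1^2+\mu_2^2\le2(1-\Lambda)$, we have $\mu_1+\mu_2\le2\nu$. Consequently,

$$\frac h{h+\mu_1}+\frac h{h+\mu_2}\ge\frac{2h}{h+\nu}=1+\frac{\Lambda}{(1+\sqrt{1+\Lambda})^2}\ge1+\frac\Lambda6,$$

and $hW\ge\mu_1^2\mu_2^2(1+\Lambda^3/6)$. Also,

$$(1+\mu_1)(1+\mu_2)\le(1+\nu)^2\le\tfrac32+3\nu^2=\tfrac92-3\Lambda.$$

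So (A.3) follows from $\Lambda^2(\frac92-3\Lambda)\le1+\frac12\Lambda^2+\frac16\Lambda^3$, which is

$$4\Lambda^2-\tfrac{19}6\Lambda^3\le1.$$

On $[0,1]$ the left-hand side is largest at $\Lambda=16/19$, where it equals $1024/1083<1$. This completes the induction. ∎

## REFERENCES

[1] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

[3] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv preprint, 2025.

[4] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[5] W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, Springer, Heidelberg, 2012.

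[6] A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin-Arthur games and tensor optimization*, J. ACM, 60 (2013), 3.

[7] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), 45.

[8] B. Jiang, S. Ma, and S. Zhang, *Tensor principal component analysis via convex optimization*, Math. Program., 150 (2015), pp. 423–457.

[9] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, Amsterdam, 1977.

[10] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[11] A. Rényi, *On random generating elements of a finite Boolean algebra*, Acta Sci. Math. (Szeged), 22 (1961), pp. 75–81.

[12] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.

[13] G. A. Watson, *Characterization of the subdifferential of some matrix norms*, Linear Algebra Appl., 170 (1992), pp. 33–45.

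[14] Y. Yang, Y. Feng, X. Huang, and J. A. K. Suykens, *Rank-1 tensor properties with applications to a class of tensor optimization problems*, SIAM J. Optim., 26 (2016), pp. 171–196.
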